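\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{ford}{Ford's theorem}
\newtheorem*{rem}{Remark}

\title{The Hermitian Jacobi process: how far the moment formula can be simplified}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hermitian Jacobi process; Balanced hypergeometric series; Closed forms; Wilson polynomials; Casoratians; Multiplication table problem.}

\begin{document}

\begin{abstract}
Consider the Hermitian Jacobi process built from an $m\times p$ corner of the Brownian motion on $U(d)$, with $m\le\min(p,d-p)$. Demni, Hamdi and Souissi wrote its $n$-th moment as a combination of exponentials in time, indexed by hooks, whose coefficients are balanced ${}_4F_3$-series. They left open whether these series have a closed form. We prove that they have none of bounded size: if the coefficient of a hook of length $l$ is a sum of $K$ hypergeometric terms of order at most $G$ for all $n$ in an interval $I$, then $K^2G\ge\min(m-l,|I|)/18$. This bound on $K^2G$ is sharp up to the constant. We also find the order of magnitude of the least number of exponentials in the $n$-th moment, when $n\le m$ and $m/d$ is bounded below. It is $n^2$, as in their formula, if $d/n\ge(\log n)^{\log4-1}$. It falls to $n^2(\log n)^{-\delta}(\log\log n)^{-3/2}$ if $d/n$ is bounded, where $\delta=0.086\ldots$ is the exponent of the Erd\H{o}s multiplication table problem.
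\end{abstract}

\maketitle

\tableofcontents

\section{Motivations}
The Hermitian Jacobi process, which goes back to \cite{Dou}, is the radial part of an $m\times p$ corner of the Brownian motion on $U(d)$. A first expression for its moments was found in \cite{DD}, and a much shorter one in \cite{DHS}. The latter runs over pairs of nested hooks, hence over three integer indices. Two of them label exponentials in time. The sum over the third is a terminating balanced ${}_4F_3$-series, for which a closed formula was sought in Section 4 of \cite{DHS}. Demni and Hamdi \cite{DH} later summed this series by an identity of Carlitz when $p=m+1/2$ and $d=2m$, and they obtained the large-size limit for general parameters by another route. These special values do not come from a matrix. For the matrix model itself, we know of no shorter finite sum than that of \cite{DHS} and of no lower bound on the length of one.

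A formula of this kind could be shortened in two ways, and we give a lower bound for each. The first is to sum the ${}_4F_3$-series. Fix a hook, and suppose that its series is written, for all orders $n\le m$, as a sum of ratios of boundedly many Gamma functions. We show that the number of summands is then at least a constant times $\sqrt m$ (Theorem \ref{T1}). This holds for every choice of integers with $m\le\min(p,d-p)$, and the summands may depend on these integers in an arbitrary way. So the question of \cite{DHS} has a negative answer, and no relation between $m,p,d$ in this range produces an analogue of the Carlitz case. We deduce that the three summation indices cannot be reduced to two, in the sense made precise in Theorem \ref{T2}.

The second way is to use fewer exponentials. For $n\le m$ the formula has $n(n+1)/2$ of them, but their rates are products of two integers and may coincide. Assuming that $m/d$ is bounded below, as it is in the usual large-size scaling, we determine up to constants how many are really present (Theorem \ref{T3}). The formula has the optimal order when $d/n\ge(\log n)^{\log4-1}$. For smaller $d/n$ the saving is given by an explicit function, and it never exceeds a constant times $(\log n)^{\delta}(\log\log n)^{3/2}$.

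Several ingredients come from earlier work. We start by writing the ${}_4F_3$-series as a Wilson polynomial \cite{Wil} in the variable $n$. Cunden, Mezzadri, O'Connell and Simm \cite{CMOS} found such representations for the moments of the Jacobi unitary ensemble and for Mellin transforms of products of two Jacobi polynomials, and we claim no novelty for this step. Closed forms are usually excluded by Petkov\v{s}ek's method, which shows that a recurrence has no hypergeometric solution (\cite{PWZ}, Chapter 8). At a given matrix size our recurrence does have one, so a quantitative argument is needed. Ours is a discrete form of the Wronskian method of Voloch \cite{Vol} and of Brownawell and Masser \cite{BM}; see \cite{IKLT} for related difference analogues and \cite{KKPS} for square-root lower bounds on sums of powers. The count of distinct rates rests on Ford's theorem on divisors in an interval \cite{Ford}, in which the threshold $\log4-1$ is due to Tenenbaum \cite{Ten}. Our work in that part is to show that, in a suitable range of rates, the coefficients of equal exponentials rarely cancel, although they have both signs.

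Section 2 recalls the moment formula and Ford's theorem. Section 3 contains the three theorems, followed by their proofs in six steps. In Section 4 we describe a smaller class of formulas in which that of \cite{DHS} is exactly optimal for large $d$, and we say what remains open.

\section{A review of the moment formula and of Ford's theorem}
Throughout, $m,p,d$ are positive integers such that
\begin{equation*}
q:=d-p,\qquad r:=p-m\ge0,\qquad s:=q-m\ge0 .
\end{equation*}
In particular $d\ge 2m$. Let $X_t$ be the upper left $m\times p$ corner of the Brownian motion on $U(d)$ started at the identity, and put
\begin{equation*}
J_t:=X_tX_t^*,\qquad M_n(t):=\E\left(\mathrm{tr}(J_t^n)\right).
\end{equation*}
Time is normalized as in \cite{DHS}, so that $M_1(t)=(mp+mq\,e^{-dt})/d$.

A hook will always mean a partition $\tau=(i,1^{l-1})$ with $i\ge1$ and $1\le l\le m$. We attach to it the integers
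\begin{equation*}
h:=i+l-1,\qquad g:=d+i-l,\qquad b:=m-l .
\end{equation*}
Thus $h$ is the weight of $\tau$, and
\begin{equation}\label{rel}
g+h+1=d+2i,\qquad g-h-1=d-2l=2b+r+s .
\end{equation}
Theorem 1 of \cite{DHS} states that
\begin{equation}\label{MF}
M_n(t)=M_n(\infty)+\sum_{\tau:\ h\le n}c_\tau(n)\,e^{-\nu_\tau t},\qquad \nu_\tau=hg,
\end{equation}
where, with $N:=n-h$,
\begin{equation}\label{coef}
c_\tau(n)=(-1)^{l-1}\kappa_\tau\sum_{k=0}^{\min(N,b)}\frac{(l-m)_k(l-p)_k}{k!\,(2l-d)_k}\,\frac{(m+i)_{N-k}(p+i)_{N-k}}{(N-k)!\,(d+2i)_{N-k}}
\end{equation}
and
\begin{equation*}
\kappa_\tau:=\frac{\Gamma(d-2l+2)}{hg\,\Gamma(i)\Gamma(l)\Gamma(d+2i-1)}\,
\frac{\Gamma(m+i)\Gamma(q+i)\Gamma(d+i)}{\Gamma(m-l+1)\Gamma(q-l+1)\Gamma(d-l+1)}>0 .
\end{equation*}
Here we have only exchanged the two sums of \cite{DHS}: the index $k$ labels the hook of weight $n$ and length $l+k$. We call $\nu_\tau$ the \emph{rate} of $\tau$.

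Next we fix the meaning of a closed form. Let $I$ be an interval of integers and let $G\ge1$. A function $T:I\to\mathbb C$ is a \emph{hypergeometric term of order at most $G$} if there are non-zero complex polynomials $P,Q$ of degrees at most $G$ such that
\begin{equation*}
Q(n)T(n+1)=P(n)T(n)\qquad\text{whenever } n,n+1\in I .
\end{equation*}
For example, let $R$ be a polynomial, let the $a_k$ be integers and let $\xi\neq0$ and the $b_k$ be complex. Then
\begin{equation*}
\xi^nR(n)\prod_k\Gamma(a_kn+b_k)^{\pm1}
\end{equation*}
has order at most $\max(1,\deg R+\sum_k|a_k|)$ on any interval where it is defined. Terms are allowed to vanish on part of $I$. Each summand of \eqref{coef}, extended by zero when $N<k$, has order at most $2$.

Finally we recall the arithmetic input. We write $A\ll B$ for $A=O(B)$, and $A\asymp B$ when $A\ll B\ll A$. Set
\begin{equation*}
\beta_0:=\log4-1,\qquad \Lambda(\beta):=1+\frac{1+\beta}{\log2}\log\frac{1+\beta}{e\log2},\qquad \delta:=\Lambda(0)=0.08607\ldots
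\end{equation*}
The function $\Lambda$ is strictly convex with $\Lambda(\beta_0)=\beta_0$ and $\Lambda'(\beta_0)=1$, so $\Lambda(\beta)>\beta$ for $0\le\beta<\beta_0$. For $n\ge3$ and $0<\eta\le1/2$, define $\beta$ by $\eta=(\log n)^{-\beta}$ and put
\begin{equation*}
\FF(n,\eta):=\begin{cases}\eta,&\beta\ge\beta_0,\\[4pt]
\dfrac{\beta\,(\log n)^{-\Lambda(\beta)}}{\max\{1,(\beta_0-\beta)\sqrt{\log\log n}\}},&\beta<\beta_0 .\end{cases}
\end{equation*}
The following statement combines Theorem 1(v), Corollary 1, Theorem 2 and Theorem 3 of \cite{Ford}.

\begin{ford}
Let $n$ be large and let $1/\log n\le\eta\le1/2$. Suppose that
\begin{equation*}
y\le\sqrt x,\qquad \log x\asymp\log y\asymp\log n,\qquad \log(z/y)\asymp\eta,\qquad x/\log y\le\Delta\le x .
\end{equation*}
Then the number of integers in $(x-\Delta,x]$ having a divisor in $(y,z]$ is $\asymp\Delta\,\FF(n,\eta)$, and so is the number of squarefree such integers. The constants depend only on those in the hypotheses.
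\end{ford}

\section{Main results: lower bounds for the moment formula}
Our first result concerns a single coefficient.

\begin{teo}\label{T1}
Let $\tau$ be a hook of weight $h$ and length $l$, and let $I\subseteq[h,\infty)$ be a non-empty interval of integers, finite or not. If $c_\tau$ is a sum of $K$ hypergeometric terms of order at most $G$ on $I$, then
\begin{equation*}
K^2G\ge\frac1{18}\min(m-l,|I|).
\end{equation*}
Conversely, there is such a representation with $K^2G\le2\min(m-l,|I|)+2$.
\end{teo}

For $h\le n\le m$, the ${}_4F_3$-series displayed in Section 4.2 of \cite{DHS} is $c_\tau(n)$ divided by a non-vanishing term of order $2$. The lower bound therefore applies to it with $G+2$ in place of $G$.

The second result concerns the whole formula. For $1\le n\le m$, the time-dependent part of \eqref{MF} consists of $\binom{m+2}{3}$ terms of order at most $2$, each multiplied by an exponential.

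\begin{teo}\label{T2}
There is an absolute constant $c>0$ with the following property. Let $m\ge2$ and suppose that
\begin{equation*}
M_n(t)=M_n(\infty)+\sum_{j=1}^KT_j(n)e^{-\lambda_jt},\qquad 1\le n\le m,\quad t>0,
\end{equation*}
where the $T_j$ are hypergeometric terms of order at most $G$ and the $\lambda_j$ are complex numbers not depending on $n$. Then
\begin{equation*}
K\ge\frac{c\,m^{5/2}}{\sqrt G\,(\log m)^2}.
\end{equation*}
In particular, for bounded $G$ and large $m$, no such formula is a double sum whose indices take $O(m)$ values each.
\end{teo}

For the third result we fix $n$ and put no restriction on the coefficients. Let $E_n$ be the least number of exponentials whose linear span contains $t\mapsto M_n(t)-M_n(\infty)$. Equivalently, $E_n+1$ is the least order of a homogeneous linear differential equation with constant coefficients satisfied by $M_n$.

\begin{teo}\label{T3}
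Fix $0<\theta\le1/2$. If $m\ge\theta d$ and $n_0(\theta)\le n\le m$, then
\begin{equation*}
E_n\asymp nd\,\FF(n,n/d),
\end{equation*}
with constants depending only on $\theta$. In particular, under these assumptions:
\begin{itemize}
\item If $d/n\ge(\log n)^{\beta_0}$, then $E_n\asymp n^2$.
\item If $d/n=(\log n)^{\beta+o(1)}$ with $0\le\beta<\beta_0$ fixed, then $E_n=n^2(\log n)^{\beta-\Lambda(\beta)+o(1)}=o(n^2)$.
\item If $d/n\le C$, then $E_n\asymp n^2(\log n)^{-\delta}(\log\log n)^{-3/2}$, with constants depending on $\theta$ and $C$.
\end{itemize}
\end{teo}

The proofs take six steps. The first three give Theorem \ref{T1}, the fourth gives Theorem \ref{T2}, and the last two give Theorem \ref{T3}.

\subsection{A sum of positive terms}
We begin by removing the signs from \eqref{coef}. For $k\ge0$ put $\phi_k(x):=(h-x)_k(h+x+1)_k$, and define
\begin{equation}\label{W}
W(x):=\sum_{k=0}^b\frac{(-b)_k(-b-s)_k}{k!\,(h+1)_k(h+r+1)_k(h+1-g)_k}\,\phi_k(x).
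\end{equation}
The denominators do not vanish, by \eqref{rel}. This is a Wilson polynomial. It has degree exactly $2b$ and satisfies $W(-1-x)=W(x)$.

\begin{pro}\label{P1}
For every integer $n\ge h$ we have $W(n)\ge1$ and
\begin{equation}\label{cW}
c_\tau(n)=(-1)^{l-1}\kappa_\tau\,\omega(n)W(n),\qquad \omega(n):=\frac{(h+1)_{n-h}(h+r+1)_{n-h}}{(n-h)!\,(g+h+1)_{n-h}} .
\end{equation}
If moreover $n\le m$, then
\begin{equation}\label{pos}
|c_\tau(n)|=\frac{g^2-h^2}{hg}\,\frac{Z}{\Gamma(i)\Gamma(l)}\sum_{j=h}^na_j,
\end{equation}
where
\begin{align*}
Z&:=\frac{n!\,(n+r)!\,\Gamma(m+i)\Gamma(q+i)\Gamma(d+i)}{\Gamma(n+h+1)\Gamma(n+g+1)\Gamma(d-l+1)},\\
a_j&:=\frac{(n+j)!}{j!\,(j+r)!\,(n-j)!}\,\frac{\Gamma(g-j)}{\Gamma(j-h+1)\Gamma(m+i-j)\Gamma(q+i-j)} .
\end{align*}
\end{pro}

\begin{proof}
Since $(x)_{N-k}=(-1)^k(x)_N/(1-x-N)_k$, the sum in \eqref{coef} equals
\begin{equation*}
\frac{(m+i)_N(p+i)_N}{N!\,(d+2i)_N}\;{}_4F_3\left(\begin{matrix}-b,A,B,C\\ D,E,F\end{matrix};1\right),
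\end{equation*}
with
\begin{equation*}
(A,B,C)=(-N,\ l-p,\ 1-d-2i-N),\qquad (D,E,F)=(2l-d,\ 1-m-i-N,\ 1-p-i-N).
\end{equation*}
We have $A+B+C+1-b=D+E+F$. Whipple's transformation (\cite{AAR}, Theorem 3.3.3) says that the series is then equal to
\begin{equation*}
\frac{(E-A)_b(F-A)_b}{(E)_b(F)_b}\;{}_4F_3\left(\begin{matrix}-b,\ A,\ D-B,\ D-C\\ D,\ 1+A-E-b,\ 1+A-F-b\end{matrix};1\right).
\end{equation*}
Both series are summed over $0\le k\le b$, so this is an identity of rational functions, and no denominator vanishes at our parameters. The new series is $W(n)$. Since $m+i=h+1+b$, the factor in front of it is $(h+1)_N(h+r+1)_N/[(m+i)_N(p+i)_N]$. This proves \eqref{cW}.

Each of $(-b)_k$, $(-b-s)_k$, $(h-n)_k$ and $(h+1-g)_k$ is zero or has the sign $(-1)^k$. Hence all the terms of $W(n)$ are non-negative, and the first one is $1$. If $n\le m$ then $N\le b$, so the non-zero terms are those with $k\le N$. Setting $j=h+k$ and writing the Pochhammer symbols as Gamma ratios gives \eqref{pos}.
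\end{proof}

\subsection{A recurrence with a single hypergeometric solution}
The Wilson difference operator for our parameters is
\begin{equation*}
(\LL f)(x):=U(x)[f(x+1)-f(x)]+U(-1-x)[f(x-1)-f(x)]+b(b+s)f(x),
\end{equation*}
where
\begin{equation*}
U(x):=\frac{(x+h+1)(x+r+1)(x+1-g)}{2(2x+1)} .
\end{equation*}
It commutes with the reflection $x\mapsto-1-x$, and
\begin{equation}\label{bidiag}
\LL\phi_k=(k-b)(k-b-s)\,\phi_k-k(k+h)(k+h+r)(k+h-g)\,\phi_{k-1}.
\end{equation}
Indeed, for $k\ge1$ we have $\phi_k(x+1)-\phi_k(x)=-2k(x+1)(h-x)_{k-1}(h+x+2)_{k-1}$, whence
\begin{equation*}
\LL\phi_k-b(b+s)\phi_k=-k\,\phi_{k-1}\,\frac{S(x)-S(-1-x)}{2x+1},\qquad S(x):=(x+1)(x+r+1)(x+1-g)(x+h+k).
\end{equation*}
The last quotient is a reflection-invariant polynomial of degree at most two. Its coefficient of $x^2$ is $k-2b-s$, and its value at $x=h+k-1$ is $(k+h)(k+h+r)(k+h-g)$. As $\phi_k=(h+k-1-x)(h+k+x)\phi_{k-1}$, this gives \eqref{bidiag}.

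Consequently, a polynomial $\sum_kf_k\phi_k$ is annihilated by $\LL$ if and only if
\begin{equation}\label{coefrec}
(k-b)(k-b-s)f_k=(k+1)(k+h+1)(k+h+r+1)(k-2b-r-s)f_{k+1},\qquad k\ge0 .
\end{equation}
In particular $\LL W=0$. We shall also use the operator with its denominators cleared:
\begin{equation*}
(Lf)(x):=2(2x+3)(\LL f)(x+1)=\pi_0(x)f(x)+\pi_1(x)f(x+1)+\pi_2(x)f(x+2).
\end{equation*}
The $\pi_k$ are polynomials of degree at most $3$, and $\pi_2(x)=(x+h+2)(x+r+2)(x+2-g)$.

\begin{lem}\label{coprime}
The polynomials $W(x)$ and $W(x+1)$ are coprime.
\end{lem}

\begin{proof}
Suppose that $W(x_0)=W(x_0+1)=0$. The equation $LW=0$ propagates these zeros to the right as long as $\pi_2$ does not vanish. Since $W\ne0$, the number $x_0$ must be an integer. By reflection we may assume $x_0\ge-1$, and Proposition \ref{P1} gives $x_0+1<h$. Since $g>h$, the polynomial $\pi_2$ has no zero in $[-1,h-2]$. Therefore $W(h)=0$, which is false.
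\end{proof}

From now on, two sequences are identified if they agree at all large integers. A \emph{hypergeometric sequence} is a sequence $f$ such that, for large $n$, $f(n)\neq0$ and $f(n+1)/f(n)$ is a rational function of $n$. The next lemma depends in an essential way on $r$ and $s$ being integers.

\begin{lem}\label{unique}
Every hypergeometric sequence annihilated by $\LL$ is a constant multiple of $W$.
\end{lem}

\begin{proof}
Let $f$ be a counterexample. Then $C(n):=W(n)f(n+1)-W(n+1)f(n)$ is the product of $f(n)$ and a non-zero rational function. The identity $W\LL f-f\LL W=0$ reads
\begin{equation*}
\frac{C(n)}{C(n-1)}=\frac{U(-1-n)}{U(n)}=\frac{(n-h)(n-r)(n+g)}{(n+h+1)(n+r+1)(n+1-g)} .
\end{equation*}
All six roots are integers, so the product of these ratios telescopes and $C$ is a rational function. Hence so is $f$.

At infinity, $U(x)+U(-1-x)\sim x^2/2$ and $U(x)-U(-1-x)=(\frac14-b-\frac s2)x+O(1)$. So $\LL$ maps a rational function equivalent to $x^\varrho$ to
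\begin{equation}\label{indicial}
\left[\left(\frac\varrho2-b\right)\left(\frac\varrho2-b-s\right)+o(1)\right]x^\varrho .
\end{equation}
A non-zero rational solution therefore has degree $2b$ or $2b+2s$. If $f$ had degree $2b$, subtracting a multiple of $W$ would leave a non-zero solution of smaller degree. Thus $s\ge1$ and $f$ has degree $2b+2s$.

This degree is even, so $f(x)+f(-1-x)$ is a solution of the same degree. Its polynomial part is reflection-invariant, hence of the form $\sum_{k=0}^{b+s}f_k\phi_k$ with $f_{b+s}\ne0$. The operator $\LL$ preserves such polynomials by \eqref{bidiag}, and it preserves the rational functions vanishing at infinity by \eqref{indicial}. So the polynomial part is itself a solution, and \eqref{coefrec} holds. For $b\le k<b+s$, the factor of $f_{k+1}$ in \eqref{coefrec} is non-zero. Taking $k=b$ gives $f_{b+1}=0$, and induction gives $f_{b+s}=0$. This is a contradiction.
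\end{proof}

\subsection{Casoratians: proof of Theorem \ref{T1}}
Let each of $f_1,\dots,f_k$ be zero or a hypergeometric sequence. Their Casoratian
\begin{equation*}
\det\left(f_j(n+a)\right)_{0\le a<k,\ 1\le j\le k}
\end{equation*}
is $f_1(n)\cdots f_k(n)$ times a rational function, so it is either eventually zero or eventually non-zero. It is eventually zero exactly when the $f_j$ are linearly dependent over $\mathbb C$. To see the non-trivial direction, take the least $k'$ such that the Casoratian of $f_1,\dots,f_{k'}$ vanishes. If $k'=1$ then $f_1=0$. Otherwise, expanding along the last column shows that $f_{k'}$ solves a non-singular recurrence of order $k'-1$ for which $f_1,\dots,f_{k'-1}$ is a basis of solutions.

\begin{proof}[Proof of Theorem \ref{T1}]
The factor $\omega$ in \eqref{cW} does not vanish on $I$, and
\begin{equation*}
\frac{\omega(n+1)}{\omega(n)}=\frac{(n+1)(n+r+1)}{(n+1-h)(n+1+g)} .
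\end{equation*}
So $c_\tau$ is a single term of order at most $2b+2$. If $I$ is finite, it is also a single term of order at most $|I|$, as one sees by interpolating $c_\tau(n+1)/c_\tau(n)$. This proves the converse statement.

Now assume that $c_\tau$ is a sum of $K$ terms of order at most $G$. Dividing by $(-1)^{l-1}\kappa_\tau\omega$, we get on $I$
\begin{equation*}
W=T_1+\dots+T_K,\qquad Q_j(n)T_j(n+1)=P_j(n)T_j(n),
\end{equation*}
where $P_j,Q_j$ are non-zero polynomials of degrees at most $G+2$. Define two polynomial matrices with $K$ columns:
\begin{align*}
\mathsf X_{a,j}(x)&:=\prod_{k=0}^{a-1}P_j(x+k)\prod_{k=a}^{K}Q_j(x+k),&&0\le a\le K+1,\\
\mathsf Y_{a,j}(x)&:=\sum_{k=0}^2\pi_k(x+a)\,\mathsf X_{a+k,j}(x),&&0\le a\le K-1 .
\end{align*}
Put $D:=(K+1)(G+2)+3\le9KG$. The entries of $\mathsf X$ have degree at most $D-3$, and those of $\mathsf Y$ have degree at most $D$. It is enough to show that $\min(b,|I|)\le2KD$.

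Choose a hypergeometric sequence $\widehat T_j$ with ratio $P_j/Q_j$, and let $\mathcal V$ be the span of $\widehat T_1,\dots,\widehat T_K$. With $\widehat z_j:=\widehat T_j/\mathsf X_{0,j}$, we have for large $n$
\begin{equation}\label{XY}
\widehat T_j(n+a)=\mathsf X_{a,j}(n)\,\widehat z_j(n),\qquad (L\widehat T_j)(n+a)=\mathsf Y_{a,j}(n)\,\widehat z_j(n).
\end{equation}
Each $L\widehat T_j$ is zero or hypergeometric. By the Casoratian criterion, the ranks of $\mathsf X$ and $\mathsf Y$ over $\mathbb C(x)$ are $\dim\mathcal V$ and $\dim L\mathcal V$ respectively. We distinguish two cases.

\emph{Case 1: $L$ is injective on $\mathcal V$.} The two matrices have the same rank $k$. Let $\mu$ be a non-zero $k\times k$ minor of $\mathsf Y$. Suppose that an integer $n$ satisfies
\begin{equation}\label{good}
n,\ n+K+1\in I,\qquad \mu(n)\prod_{j=1}^K\mathsf X_{0,j}(n)\ne0 .
\end{equation}
The rows of $\mathsf Y(n)$ are combinations of those of $\mathsf X(n)$, and $\operatorname{rank}\mathsf X(n)\le k\le\operatorname{rank}\mathsf Y(n)$. So these two matrices have the same kernel. The vector $z$ with entries $z_j:=T_j(n)/\mathsf X_{0,j}(n)$ satisfies
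\begin{equation*}
(\mathsf X(n)z)_a=W(n+a),\qquad (\mathsf Y(n)z)_a=(LW)(n+a)=0 .
\end{equation*}
It follows that $W(n)=0$, contrary to Proposition \ref{P1}. Hence no integer satisfies \eqref{good}. Counting the roots of the polynomial in \eqref{good}, we obtain
\begin{equation*}
|I|\le K+1+KD+K(D-3)\le2KD .
\end{equation*}

\emph{Case 2: $L$ is not injective on $\mathcal V$.} Extract a basis of $\mathcal V$ from the $\widehat T_j$, and from this basis a minimal subfamily whose images under $L$ are dependent. After relabelling and rescaling, this subfamily is $\widehat T_1,\dots,\widehat T_k$, and $f:=\widehat T_1+\dots+\widehat T_k$ is a non-zero solution of $Lf=0$. Consider the block of $\mathsf Y$ formed by its first $k-1$ rows and first $k$ columns. By minimality, its signed maximal minors $\mu_1,\dots,\mu_k$ are all non-zero (we take $\mu_1=1$ if $k=1$). By \eqref{XY} this block annihilates $(\widehat z_j(n))_{j\le k}$, so Cramer's rule gives $\widehat z_j/\widehat z_1=\mu_j/\mu_1$. Therefore
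\begin{equation*}
f=R\,\widehat T_1,\qquad R:=\frac{\sum_{j=1}^k\mathsf X_{0,j}\,\mu_j}{\mathsf X_{0,1}\,\mu_1},
\end{equation*}
where the numerator and the denominator of $R$ have degrees at most $KD$. In particular $f$ is hypergeometric, so it is a multiple of $W$ by Lemma \ref{unique}. Hence
\begin{equation*}
\frac{W(x+1)}{W(x)}=\frac{P_1(x)}{Q_1(x)}\,\frac{R(x+1)}{R(x)} .
\end{equation*}
The left-hand side is in lowest terms by Lemma \ref{coprime}. Thus $2b\le G+2+2KD$, and so $b\le2KD$.
\end{proof}

\begin{rem}
The sum \eqref{coef} also makes sense for non-integer parameters, but Theorem \ref{T1} does not extend to all of them. For $(r,s)=(1/2,-1/2)$, the series of \cite{DHS} reduces to a single Gamma ratio (\cite{DH}, Section 2).
\end{rem}

\subsection{Collisions between rates: proof of Theorem \ref{T2}}
Let $n\le m$. The hooks of weight at most $n$ correspond bijectively to the pairs of integers $(h,g)$ such that
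\begin{equation}\label{lattice}
1\le h\le n,\qquad |g-d|\le h-1,\qquad g+h\equiv d+1\pmod2 .
\end{equation}
They all satisfy $d/2\le g\le3d/2$. A hook is determined by its weight and its rate. We call \emph{collision} a pair of hooks $(h,g),(h',g')$ with $hg=h'g'$ and $h'<h$, and we call $h-h'$ its \emph{gap}. Taking $u=\gcd(h,h')$, every collision can be written as
\begin{equation}\label{param}
(h,g)=\big(u(w+v),\ wz\big),\qquad (h',g')=\big(uw,\ (w+v)z\big),
\end{equation}
with positive integers $u,v,w,z$.

\begin{lem}\label{coll}
Among the hooks of weight at most $n\le m$, there are at most $2nH(1+\log n)$ collisions with gap at most $H$. Every gap is at most $4n^2/d$. In particular there is no collision if $d>4n^2$.
\end{lem}

\begin{proof}
For a given $u\le n$ we have $w\le n/u$ and $v\le H/u$. The condition $|(w+v)z-d|<uw$ then leaves at most $2u$ values of $z$. Summing $2nH/u$ over $u$ gives the first claim. The second follows from $(h-h')g=h'(g'-g)\le2n^2$.
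\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Since $K\ge1$, we may assume that $m$ is large. There are $\gg m^2$ hooks of weight at most $m/2$, and $O(m^2\log m)$ collisions among them. By the Cauchy--Schwarz inequality, they have at least $c_1m^2/\log m$ distinct rates, for an absolute constant $0<c_1\le1$. Put $H:=\lfloor c_1m/(12\log^2m)\rfloor$. By Lemma \ref{coll} with $n=m$, at least half of these rates belong to no collision with gap at most $H$ between hooks of weight at most $m$.

Let $\nu$ be such a rate, and let $\tau$ be the hook of least weight $h$ having this rate. Then $h\le m/2$, and no other hook of weight at most $h+H$ has rate $\nu$. Distinct exponentials are linearly independent, so
\begin{equation*}
\sum_{j:\ \lambda_j=\nu}T_j(n)=c_\tau(n),\qquad h\le n\le h+H .
\end{equation*}
Since $m-l\ge m/2\ge H$, Theorem \ref{T1} shows that this sum has at least $\sqrt{H/(18G)}$ terms. Adding these bounds over $\nu$ proves the theorem.
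\end{proof}

\subsection{Cancellations are rare}
The number $E_n$ counts the rates $\nu$ for which
\begin{equation}\label{total}
\sum_{\tau:\ h\le n,\ \nu_\tau=\nu}c_\tau(n)\ne0 .
\end{equation}
Each summand is non-zero by Proposition \ref{P1}, but the signs vary. We shall show that, in a suitable range, two colliding hooks rarely have coefficients of comparable size.

Until the end of the section, $m\ge\theta d$, $n\le m$, and $n$ is large in terms of $\theta$. Implied constants depend only on $\theta$. We regard $h$ and $g$ as real variables, with
\begin{equation*}
i=\frac{h+1+g-d}{2},\qquad l=\frac{h+1-g+d}{2},
\end{equation*}
and subscripts $h,g$ denote partial derivatives. Put $\gamma:=\theta/128$ and $\psi:=\Gamma'/\Gamma$.

\begin{lem}\label{smooth}
Assume $d\le4n^2$. On the region $1\le h\le\gamma n/2$, $|g-d|\le h-1$, there is a smooth function $\Psi$ such that $\Psi_g=O(1)$, all second derivatives of $\Psi$ are $O(1/n)$, and every hook of the region satisfies
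\begin{equation*}
\log|c_\tau(n)|=\Phi(h,g)+O(\log n),\qquad \Phi:=\Psi-\log\Gamma(i)-\log\Gamma(l).
\end{equation*}
\end{lem}

\begin{proof}
We use \eqref{pos}. The ratio of consecutive summands is
\begin{equation*}
R_j:=\frac{a_{j+1}}{a_j}=\frac{(n+j+1)(n-j)(m+i-1-j)(q+i-1-j)}{(j+1)(j+r+1)(j+1-h)(g-1-j)},\qquad h\le j<n .
\end{equation*}
If $j<\gamma n$, the numerator is at least $\theta^2n^2d^2/8$ and the denominator is at most $8\gamma^2n^2d^2$, so $R_j>1$. If $j+1>(1-\gamma)m$, the numerator is at most $4\gamma m^3d$ and the denominator is at least $m^3d/32$, so $R_j<1$. The largest summand thus has its index in the set
\begin{equation*}
\mathcal J:=\mathbb Z\cap\big[\gamma n,\ \min(n,(1-\gamma)m)\big],
\end{equation*}
which does not depend on $(h,g)$. So the required approximation holds with
\begin{equation*}
\Psi:=\log\sum_{j\in\mathcal J}Za_j .
\end{equation*}

Give $\mathcal J$ the probability weights proportional to $a_j$, and write $\langle\cdot\rangle$ for the mean. Then
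\begin{equation*}
\nabla\Psi=\langle\nabla\log(Za_j)\rangle,\qquad \nabla^2\Psi=\langle\nabla^2\log(Za_j)\rangle+\operatorname{Cov}(\nabla\log a_j).
\end{equation*}
For $j\in\mathcal J$, every Gamma argument in $Za_j$ that depends on $(h,g)$ is at least $\gamma n/2$. Hence $\nabla^2\log(Za_j)=O(1/n)$. Next,
\begin{multline*}
2\,\partial_g\log(Za_j)=\psi(m+i)+\psi(q+i)+\psi(d+i)+2\psi(g-j)\\
-2\psi(n+g+1)-\psi(d-l+1)-\psi(m+i-j)-\psi(q+i-j).
\end{multline*}
All these arguments are $\asymp d$ and the coefficients add up to zero, so $\Psi_g=O(1)$.

It remains to bound the covariance. We have $\nabla\log R_j=O(1/n)$ when $j,j+1\in\mathcal J$. So it suffices to prove that $\langle(j-j^*)^2\rangle=O(n)$, where $j^*$ maximizes $a_j$ on $\mathcal J$. The quotients $(n+j+1)/(j+1)$ and $(m+i-1-j)/(g-1-j)$ are non-increasing in $j$, the second one because $m+i\le g$. Hence $R_j/(n-j)$ is non-increasing, and $R_{j+1}\le e^{-1/n}R_j$. Setting $a_j=0$ outside $\mathcal J$, it follows that both sequences
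\begin{equation*}
k\mapsto a_{j^*\pm k}\,e^{k(k-1)/(2n)},\qquad k\ge0,
\end{equation*}
are non-increasing. By Chebyshev's sum inequality, the conditional mean of $k^2$ on either side of $j^*$ is at most its mean for the weights $e^{-k(k-1)/(2n)}$, which is $O(n)$.
\end{proof}

When $h$ is a small multiple of $n$, the curvature of $\Phi$ comes mostly from $\Gamma(i)\Gamma(l)$. This is what keeps colliding coefficients apart.

\begin{pro}\label{rare}
There is $\epsilon=\epsilon(\theta)\in(0,\gamma/4]$ such that \eqref{total} holds for all but $O(n^{3/2}\log n)$ of the rates of hooks of weight at most $n$ that lie in $\mathcal W:=[\epsilon nd/4,\ \epsilon nd]$.
\end{pro}

\begin{proof}
By Lemma \ref{coll} we may assume $d\le4n^2$. A hook of weight at most $n$ with rate in $\mathcal W$ lies in the convex set
\begin{equation*}
\Omega:=\{(h,g):\ \epsilon n/6\le h\le2\epsilon n,\ |g-d|\le h-1\},
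\end{equation*}
on which Lemma \ref{smooth} applies. The sum \eqref{total} has at most $n$ terms. If it vanishes, its two largest terms are within a factor $n$ of each other in absolute value. It is thus enough to count the collisions \eqref{param} in $\Omega$ for which
\begin{equation}\label{bad}
\Xi:=\Phi(h',g')-\Phi(h,g)=O(\log n).
\end{equation}

We first choose $\epsilon$; in this paragraph the implied constants do not depend on it. Since $\psi'(x)\ge1/x$ and $i+l=h+1$, we have on $\Omega$
\begin{equation*}
\sigma:=\frac{\psi'(i)+\psi'(l)}{4}\ge\frac1{h+1}\ge\frac1{3\epsilon n}.
\end{equation*}
Moreover $|\psi(i)-\psi(l)|\le4h\sigma$ and $g\ge n$. Lemma \ref{smooth} therefore gives
\begin{equation*}
\Phi_{gg}=-\sigma(1+O(\epsilon)),\qquad \Phi_{hh}=O(\sigma),\qquad \Phi_{gh}=O(\sigma),\qquad \Phi_g=O(\epsilon g\sigma).
\end{equation*}
Now let $w$ and $z$ be real in \eqref{param}, with both points in $\Omega$. Then $u/z=h/g'\le2\epsilon$. Integrating along the segment $\lambda\mapsto(h-\lambda u,\ g+\lambda z)$, $0\le\lambda\le v$, which joins the two points, we find
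\begin{align*}
\partial_w\Xi&=\Big[u\Phi_h+z\Phi_g\Big]_{\lambda=0}^{\lambda=v}=\int_0^v\left(z^2\Phi_{gg}-u^2\Phi_{hh}\right)d\lambda,\\
\partial_z\Xi&=\frac1z\Big[g\Phi_g\Big]_{\lambda=0}^{\lambda=v}=\int_0^v\left(\Phi_g+g\Phi_{gg}-\frac uz\,g\Phi_{gh}\right)d\lambda,
\end{align*}
where $g$ on the right denotes the running coordinate. Fix $\epsilon$ so small that the two integrands are at most $-z^2\sigma/2$ and $-g\sigma/2$ respectively. Then
\begin{equation}\label{slopes}
\partial_w\Xi\le-\frac{vz^2}{n},\qquad \partial_z\Xi\le-1 .
\end{equation}
The two points are affine in $w$, and also in $z$. So when one of these variables moves alone, the values that keep both points in $\Omega$ form an interval, on which \eqref{slopes} holds.

Consider the collisions with $u>\sqrt n$. Since $v,w\le n/u$, there are $O(n^{3/2})$ triples $(u,v,w)$. For each of them, \eqref{bad} and \eqref{slopes} leave $O(\log n)$ integers $z$.

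Consider next those with $u\le\sqrt n$. For a given $u$, the integer $z=ug'/h$ lies between $ud/(4\epsilon n)$ and $9ud/(\epsilon n)$, and $vz=g'-g\le2n$. This allows $O(n)$ pairs $(v,z)$, hence $O(n^{3/2})$ triples $(u,v,z)$. For each of them, \eqref{bad} and \eqref{slopes} leave $1+O(n\log n/(vz^2))$ integers $w$. As $u\le z$, the total is
\begin{equation*}
\ll n^{3/2}+\sum_{v,z\le2n}z\cdot\frac{n\log n}{vz^2}\ll n^{3/2}+n(\log n)^3 .
\end{equation*}
The two counts together prove the proposition.
\end{proof}

\subsection{The multiplication table: end of the proof}
We now count the rates themselves.

\begin{proof}[Proof of Theorem \ref{T3}]
Put $\eta:=n/d\le1/2$ and $\FF:=\FF(n,\eta)$. If $\eta\le(\log n)^{-\beta_0}$ then $nd\FF=n^2$, and otherwise $\FF\gg1/\log n$. In both cases $nd\FF\gg n^2/\log n$.

\emph{Upper bound.} Since $E_n\le n(n+1)/2$, we may assume $\eta>(\log n)^{-\beta_0}$. The rates are positive integers not exceeding $3nd/2$. Those up to $n^{2/3}d$ number $O(nd\FF)$. Cover the others by the intervals $(e^{-\eta}x,x]$, where $x=\frac32nd\,e^{-k\eta}\ge n^{2/3}d$ and $k=0,1,\dots$ By \eqref{lattice}, $e^{-2\eta}d<g<e^{\eta}d$. So a rate $hg$ in such an interval has the divisor $h$ in $(y,e^{4\eta}y]$, where $y:=e^{-2\eta}x/d\le\sqrt x$. By Ford's theorem, the interval contains $O(\eta x\FF)$ rates. Summing over $k$ gives $E_n\ll nd\FF$.

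\emph{Lower bound.} By Proposition \ref{rare}, it suffices to find $\gg nd\FF$ distinct rates in $\mathcal W$. Put $C_0:=100/\epsilon$.

Suppose first that $\eta\le C_0/\log n$, so that $nd\FF=n^2$. There are $\gg n^2$ hooks with $\epsilon n/2\le h\le2\epsilon n/3$, and their rates lie in $\mathcal W$. By Lemma \ref{coll} with $H=4n\eta$, they form $O(n^2)$ collisions. The Cauchy--Schwarz inequality gives $\gg n^2$ distinct rates.

Suppose now that $\eta>C_0/\log n$. Put $\zeta:=\epsilon\eta/20$, and let $d_0:=d$ if $d$ is even and $d_0:=d/2$ if $d$ is odd. For $0.3\,\epsilon n\le y\le0.4\,\epsilon n$, Ford's theorem applies with
\begin{equation*}
x=yd_0,\qquad z=e^\zeta y,\qquad \Delta=(1-e^{-\zeta})x .
\end{equation*}
It gives $\gg\zeta nd\FF$ squarefree integers in $(e^{-\zeta}x,x]$ of the form $h_0g_0$ with $y<h_0\le e^\zeta y$. Let $y$ run through a geometric progression of ratio $e^\zeta$. The resulting $\gg1/\zeta$ intervals are disjoint, so we obtain $\gg nd\FF$ distinct squarefree integers $h_0g_0$ such that
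\begin{equation*}
0.3\,\epsilon n\le h_0\le0.5\,\epsilon n,\qquad d_0-\epsilon n/10\le g_0\le d_0 .
\end{equation*}
It remains to meet the parity condition in \eqref{lattice}. Since $h_0$ and $g_0$ are not both even, we may set
\begin{equation*}
(h,g):=\begin{cases}(2h_0,2g_0),&d\text{ odd},\\ (h_0,g_0),&d\text{ even and }h_0g_0\text{ even},\\ (2h_0,g_0),&d\text{ even and }h_0g_0\text{ odd}.\end{cases}
\end{equation*}
In each case $(h,g)$ satisfies \eqref{lattice} and $hg\in\mathcal W$. A given rate $hg$ comes from at most two of the integers $h_0g_0$. This proves the lower bound.

The three special cases follow from the definition of $\FF$. For the last one, note that $2\le d/n\le C$ gives $\beta\asymp1/\log\log n$ and $\Lambda(\beta)=\delta+O(\beta)$.
\end{proof}

\section{Further perspectives}
Theorem \ref{T2} leaves a gap between $m^{5/2}/(\log m)^2$ and $m^3$. We first show that no such gap occurs in another natural class of formulas, and then turn to what is left open.

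\subsection{Formulas with separated variables}
For fixed $n$ and $d$, each summand of \eqref{coef} is a function of $m$ times a function of $p$. Among the formulas with this property, that of \cite{DHS} cannot be shortened by a single term once $d$ is large.

\begin{pro}
Fix $n\ge1$ and $d\ge5n^2$. Suppose that, for some functions $A_j,B_j$ and constants $\lambda_j$,
\begin{equation*}
M_n(t)=M_n(\infty)+\sum_{j=1}^KA_j(m)B_j(p)e^{-\lambda_jt}
\end{equation*}
for all $t>0$ and all integers $m,p$ with $n\le m\le\min(p,d-p)$. Then $K\ge\binom{n+2}{3}$, which is the number of terms in \eqref{MF} and \eqref{coef}.
\end{pro}

\begin{proof}
By Lemma \ref{coll} the rates are distinct. So the number of indices $j$ with $\lambda_j=\nu_\tau$ is at least the rank of the matrix $(c_\tau(n))_{m,p}$, where $n\le m\le2n-1$ and $2n-1\le p\le3n-2$. Formula \eqref{coef} can be rewritten as
\begin{equation*}
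c_\tau(n)=\chi(p)\sum_{k=l-1}^{n-i}\xi_k\,(m-k)_n(p-k)_n,
\end{equation*}
where $\chi(p)\ne0$ does not depend on $m$, and the $\xi_k\ne0$ depend on neither $m$ nor $p$. The polynomials $(x-k)_n/x$, $0\le k<n$, have degree $n-1$, and their values at $x=1,\dots,n$ form an invertible triangular matrix. They are thus linearly independent on any $n$ points. Hence the rank is $n-h+1$. There are $h$ hooks of weight $h$, and $\sum_{h=1}^nh(n-h+1)=\binom{n+2}{3}$.
\end{proof}

\subsection{Terms of bounded order}
Theorem \ref{T1} is sharp for the product $K^2G$, but the representations showing this consist of one term of high order. Take instead a fixed $G\ge2$, a fixed hook and $I=[h,m]$. We have only proved that the least number of terms lies between constant multiples of $\sqrt m$ and of $m$. The square root appears because a Casoratian of $K$ terms can have degree of order $K^2$. A lower bound linear in $\min(m-l,|I|)$ would raise the exponent $5/2$ of Theorem \ref{T2} to $3$, up to logarithms. Finally, our results concern exact finite sums at finite size. They put no restriction on integral representations, on approximations, or on the large-size limit studied in \cite{DH}.

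\end{document}
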